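# Between $n\log n$ and Exponential: the Consensus Times of Majority-like Dynamics on Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schoenebeck and Yu proved that majority-like dynamics on two symmetric communities reach consensus in either $O(n\log n)$ or exponentially many steps, with a single threshold between the two cases. Their theorem omits up to three parameter values. We ask which consensus times are possible on an arbitrary block model, and in which order they can appear as the communities are mixed.

For every analytic majority-like rule and every connected block model, we show that the worst-case expected consensus time is $\Theta(n\log n)$, $\exp(\Theta(n))$, or $\Theta(n^{2m/(m+1)})$ for an integer $m\ge2$. No hyperbolicity is assumed.

We then show that 3-majority attains every item on this list. Moreover, any finite sequence of items appears on a single network as its cross-community ties are uniformly strengthened. Already with three communities, more mixing can turn an $n\log n$ consensus time into an exponential one.

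## 1 Introduction

Consider $n$ agents with binary opinions, divided into $K$ communities. In each step one random agent revises its opinion, favoring the majority among its neighbors. The vector of average opinions in the communities evolves as

$$X(k+1)=X(k)+\tfrac1n\big(H(X(k))+\text{noise}\big),\qquad H(x)=f(Px)-x,$$

where $f$ is the update rule and $P$ records who listens to whom. Its mean-field approximation is $\dot x=H(x)$.

For two symmetric communities, Schoenebeck and Yu [11] prove a dichotomy. Weak communities agree in $O(n\log n)$ steps, strong communities can disagree for exponentially long, and one threshold separates the two. Their proof needs hyperbolic fixed points and a planar phase portrait. This leaves two questions. *What can the consensus time of a block model be? Does weakening the communities always help?*

**Our results.** We answer both questions for analytic rules, a class that includes $k$-majority for every odd $k\geq 3$.

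**Classification:** On every connected block model, the maximum expected consensus time has one of the orders

$$n\log n,\qquad n^{4/3},\ n^{3/2},\ n^{8/5},\ \dots,\ n^{2m/(m+1)},\ \dots,\qquad \exp(\Theta(n)).\tag{1}$$

The fixed points of $H$ determine which (Theorem 5.1). In particular, $n\log^2n$, $n^{5/4}$, $n^2$ and $\exp(\sqrt n)$ never occur.

**Universality:** For 3-majority, every finite sequence of orders from (1) occurs on one network as weight is moved uniformly from inside the communities to between them (Theorem 7.1). So the list cannot be shortened, and the number of thresholds is unbounded.

**Three communities:** The single threshold of [11] already fails when $K=3$ (Theorem 7.2).

The list is short because the dynamics is monotone. By Perron–Frobenius, a fixed point with no unstable direction has at most one neutral direction, whatever $K$ is. Every item occurs because weakly attached communities can shape the drift along that direction almost arbitrarily.

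## 2 Related Work

**Opinion formation.** The closest results are [11, Theorem 7.6] and the work of Shimizu and Shiraga [12], who locate the threshold for synchronous 3-majority on a two-community stochastic block model. Both exclude the threshold itself. Krapivsky and Redner [8] study a related transition for two classes of agents. Worst-case bounds on strong expanders appear in [13], and Fontan and Altafini [3] give a spectral condition for mixed-sign equilibria of a similar flow. We know of no earlier classification for general block models.

**Critical slowdown.** The first two exponents in (1) are familiar as mixing times. The critical Curie–Weiss model has $n^{3/2}$ [9], and the mean-field Potts model has $n^{4/3}$ at its spinodal point [2]. The scaling in Theorem 4.3 is the one behind these results. Our contribution is that nothing else can happen in any dimension, and that one fixed rule produces every exponent.

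**Dynamical systems.** Escaping a saddle by comparing two coupled copies is an idea of Jin et al. [7]. Our energy function is Hopfield's [4]. The use of analyticity to exclude ordered arcs of fixed points comes from the theory of monotone systems, see [6]. Theorem 7.1 is in the spirit of Poláčik's realization of prescribed jets on center manifolds [10]. Non-monotone effects of coupling are known for fronts on infinite trees with a biased nonlinearity [5]. Here the network is finite and the two opinions are symmetric.

## 3 Preliminaries

### 3.1 Node dynamics on block models

Opinions are $+1$ (red) and $-1$ (blue). A *rule* is a real-analytic function $f:[-1,1]\to[-1,1]$ that is odd, increasing, strictly concave on $[0,1]$, and has $f(1)=1$. Up to an affine change of variables, these are the analytic smooth majority-like functions of [11]. Note that $f'>0$ on $(-1,1)$ and $f'(1)<1<f'(0)$. The *3-majority* rule is $f(y)=(3y-y^3)/2$.

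**Definition 3.1.** A *block model* is a symmetric, nonnegative, irreducible $K\times K$ matrix $W$ with positive diagonal. Put $\pi_i=\sum_jW_{ij}$ and $P_{ij}=W_{ij}/\pi_i$. There are $K$ communities of $n/K$ agents, and $x_i$ is the average opinion in community $i$. In each step a uniformly random agent is chosen. If it lies in community $i$, it becomes red with probability $(1+f((Px)_i))/2$, and blue otherwise.

We write $\mathrm{ME}(W)$ for the expected number of steps to reach a *consensus state* $\pm\mathbf 1$, maximized over initial states. We fix $f$ and $W$ and let $n\to\infty$ through multiples of $K$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

For a function $V$ on the cube, write $\dot V=\nabla V\cdot H$ and

$$\mathcal LV(x)=n\,\mathbb E[V(X(1))-V(x)\mid X(0)=x].$$

One step has mean $H(x)/n$. It changes coordinate $i$, by $\pm2K/n$, with probability $(1-x_if((Px)_i))/(2K)$. Hence $\mathcal LV=\dot V+O(1/n)$ for any fixed $V$ with Lipschitz gradient. By optional stopping, if $V\ge0$ and $\mathcal LV\le-1$ before a stopping time $\tau$, then $\mathbb E\tau\le nV(X(0))$.

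### 3.2 Fixed points

If $H(x)=0$ and $x_i=\pm1$, then $(Px)_i=\pm1$, and irreducibility gives $x=\pm\mathbf1$. The map $x\mapsto f(Px)$ is a sup-norm contraction on neighborhoods of $\pm\mathbf 1$ that do not depend on $P$. So the non-consensus fixed points form a compact subset of the open cube.

In the open cube, the Jacobian $DH(x)=\operatorname{diag}(f'(Px))P-I$ is similar to a symmetric matrix. It is irreducible, with nonnegative off-diagonal entries. Its largest eigenvalue $\lambda(x)$ is therefore simple and has a positive left eigenvector $\ell(x)$, which we normalize to have sum 1. Both depend smoothly on $x$.

**Definition 3.2.** A non-consensus fixed point $x^*$ is *unstable*, *marginal*, or a *sink* according as $\lambda(x^*)$ is positive, zero, or negative.

Write $\ell=\ell(x^*)$. A marginal point has *order* $m\ge2$ if some smooth curve $\gamma$, with $\gamma(0)=x^*$ and $\ell\cdot\gamma'(0)>0$, satisfies

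$$H(\gamma(\sigma))=\sigma^mb+O(\sigma^{m+1}),\qquad \ell\cdot b\ne0 .$$

The *attracting* points are the sinks, together with the marginal points for which $m$ is odd and $\ell\cdot b<0$.

## 4 Main results near fixed points

### 4.1 The shape of a marginal point

The following lemma, proved in Appendix A, says that a marginal point is essentially one-dimensional.

**Lemma 4.1 (Normal form).** *Every marginal point $x^*$ is an isolated fixed point and has a finite order $m$. The order and the sign of $\ell\cdot b$ do not depend on $\gamma$. There are smooth coordinates $(u,v)\in\mathbb R\times\mathbb R^{K-1}$ centered at $x^*$, with $\nabla u(x^*)=\ell$, in which*

$$\dot u=c_0u^m+O(|u|^{m+1}+|v|^4),\qquad \tfrac{d}{dt}|v|^2\le-\theta|v|^2+Cu^{2m+2}.\tag{2}$$

*Here $\theta>0$, and $c_0$ has the sign of $\ell\cdot b$.*

The sinks and marginal points thus form a compact set of isolated fixed points, so there are finitely many. It follows that the set $\mathcal U$ of unstable points is compact.

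As $\eta\to0$, the set $\{|H|<\eta\}$ shrinks to the set of fixed points. For small $\eta$ it splits into a part $N_\eta$ near $\mathcal U$ and one part near each other fixed point. For large $n$, the process can leave a part only by entering $\{|H|\ge\eta\}$.

### 4.2 Escaping unstable points

We do not assume that unstable points are hyperbolic or isolated, so we treat all of $\mathcal U$ at once.

**Theorem 4.2.** *For small $\eta$, the expected time to leave $N_\eta$ is $O(n\log n)$ from every state.*

The idea is that the disagreement between two ordered copies grows like a supercritical branching process.

*Proof.* Assume $\mathcal U\ne\emptyset$ and let $\lambda_0=\min_{\mathcal U}\lambda>0$. For $D\ge0$ we have $|D|\asymp\ell(x)\cdot D$ near $\mathcal U$. By Taylor's theorem there is $r>0$ such that

$$\ell(x)\cdot\big(H(x+D)-H(x)\big)\ge\tfrac{\lambda_0}2\,\ell(x)\cdot D\tag{3}$$

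whenever $x$ is within $r$ of $\mathcal U$, $D\ge0$ and $|D|\le r$.

Run two copies from ordered configurations, updating the same agent with the same uniform random number. They stay ordered. Let $D=X'-X\ge0$ and $S=n\,\ell(X)\cdot D$, and suppose $|D(0)|\le r$. While both copies lie in $N_\eta$, (3) gives $|D|\le C\eta\le r/2$. So (3) remains applicable until one copy leaves.

Write $\Delta$ for a one-step increment. Then

$$\Delta S=n\,\ell\cdot\Delta D+n\,\Delta\ell\cdot D+n\,\Delta\ell\cdot\Delta D=O(1).$$

The vector $D$ changes with probability $O(|D|)=O(S/n)$. By (3), the first term has conditional mean at least $\lambda_0S/(2n)$. The other two have conditional means $O((\eta+1/n)S/n)$ and $O(S/n^2)$. For small $\eta$, therefore,

$$\mathbb E\,\Delta S\ge\frac{\lambda_0S}{4n},\qquad \mathbb E(\Delta S)^2\le\frac{CS}n .$$

A second-order expansion now gives a large constant $S_0$ such that, for $S\ge S_0$, we have $|\Delta S|\le S_0/2$, $\mathbb E\,\Delta\log S\ge\lambda_0/(8n)$ and $\mathbb E\,\Delta(1/S)\le0$.

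Start $X$ at $x\in N_\eta$. Start $X'$ at the state $x'$ obtained by turning a constant number of blue agents of community 1 red, enough to make $S(0)\ge4S_0$. Stop when a copy is outside $N_\eta$ or $S<S_0$.

Since $S\le2n$, the expected stopping time is $O(n\log n)$. Since $1/S$ is a supermartingale, we stop with $S<S_0$ with probability at most $1/4$. Hence, with probability at least $1/2$, some copy leaves within $Cn\log n$ steps. So the process started from one of $x,x'$ leaves by then with probability at least $1/4$.

The process moves from $x$ to $x'$ in constantly many steps with probability bounded below. Thus from every $x$ it leaves in $O(n\log n)$ steps with probability bounded below. The Markov property completes the proof. □

### 4.3 Escaping marginal points

**Theorem 4.3.** *Let $x^*$ be a non-attracting marginal point of order $m$, and let $B=\{|u|<r,\ |v|<r\}$ with $r$ small. The expected time to leave $B$ is $O(n^{2m/(m+1)})$ from every state. It is $\Omega(n^{2m/(m+1)})$ from a state within $O(1/n)$ of $x^*$.*

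Drift and noise balance at distance $\varrho=n^{-1/(m+1)}$. We rescale a test function for the limiting diffusion, which is constructed in Appendix A.

**Lemma 4.4.** *For $\alpha,c_0>0$ and $m\ge2$, the equation $\alpha h''+c_0\sigma^mh'=-1$ has a bounded solution $h\ge0$ on $\mathbb R$ with*
$$|h'|\le C/(1+|\sigma|^m),\qquad |h''|\le C,\qquad |h'''|\le C(1+|\sigma|^m).$$

*Proof of Theorem 4.3.* We may assume $c_0>0$, replacing $u$ by $-u$ if necessary when $m$ is even. Let $\alpha=K\sum_i(1-(x_i^*)^2)\ell_i^2>0$, and take $h$ from Lemma 4.4. In $B$, for large $n$,

$$\mathcal Lu=c_0u^m+O\big(|u|^{m+1}+|v|^4+\tfrac1n\big),\qquad \tfrac n2\,\mathbb E(\Delta u)^2=\frac{\alpha+O(r)}n .$$

Let $V_1=\varrho^{1-m}h(u/\varrho)$ and $\sigma=u/\varrho$. Taylor's theorem and $\varrho^{m+1}=1/n$ give

$$\mathcal LV_1=\varrho^{-m}h'(\sigma)\,\mathcal Lu+(\alpha+O(r))h''(\sigma)+O(\varrho^m+|u|^m).$$

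Put $Y=(|v|^2-u^{2m})_+$, so that $|v|^4\le2Y^2+2u^{4m}$. Since $\varrho^{-m}|h'(\sigma)||u|^{m+1}\le Cr$, we obtain

$$\mathcal LV_1\le-1+O(r+\varrho)+C_1\varrho^{-m}Y^2 .$$

Next we control $Y$. By (2), and because $3m-1\ge2m+1$,

$$\tfrac d{dt}\big(|v|^2-u^{2m}\big)\le-\theta|v|^2+C|v|^4+C|u|^{2m+1}\le-\tfrac\theta2\big(|v|^2-u^{2m}\big).$$

The function $Y^2$ has Lipschitz gradient, so $\mathcal LY^2\le-\theta Y^2+C/n$. Hence $V=V_1+(C_1/\theta)\varrho^{-m}Y^2$ satisfies $\mathcal LV\le-1/2$ in $B$, for small $r$ and large $n$.

Let $\tau$ be the exit time and $k_0=\lceil n\log n/\theta\rceil$. The bound on $\mathcal LY^2$ gives $\mathbb E[Y^2(X(k_0));\tau>k_0]=O(1/n)$. Applying optional stopping to $V$ from time $k_0$ onwards,

$$\mathbb E\tau\le k_0+Cn\varrho^{1-m}+C\varrho^{-m}=O(n^{2m/(m+1)}).$$

For the lower bound, let $V_2=u^2+|v|^2$. By (2),

$$\dot V_2\le2c_0u^{m+1}+C|u|^{m+2}-\tfrac\theta2|v|^2.\tag{4}$$

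So $\mathcal LV_2\le C/n$ until the first time $\tau'\le\tau$ at which $V_2\ge\varrho^2$. Optional stopping gives $\varrho^2\le O(n^{-2})+C\,\mathbb E\tau'/n^2$. Thus $\mathbb E\tau'=\Omega(n^2\varrho^2)=\Omega(n^{2m/(m+1)})$. □

### 4.4 Staying near attracting points

**Proposition 4.5.** *If $W$ has an attracting non-consensus point, then $\mathrm{ME}(W)=\exp(\Theta(n))$. The same holds for every block model sufficiently close to $W$.*

This is a standard drift argument, given in Appendix A.

## 5 The consensus time of a block model

We now pass from local to global behavior.

**Theorem 5.1 (Classification).** *For every rule and every block model, exactly one of the following holds.*

1. ***Fast:*** *all non-consensus fixed points are unstable, and $\mathrm{ME}=\Theta(n\log n)$.*
2. ***Type $m$:*** *no non-consensus fixed point is attracting, some are marginal, and their largest order is $m$. Then $\mathrm{ME}=\Theta(n^{2m/(m+1)})$.*
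3. ***Slow:*** *some non-consensus fixed point is attracting, and $\mathrm{ME}=\exp(\Theta(n))$.*

Each escape from the fixed points uses up a constant amount of a bounded energy, so only boundedly many escapes are needed. We use two lemmas, proved in Appendix B.

**Lemma 5.2 (Near consensus).** *There is a relatively open neighborhood $Q$ of $\{\pm\mathbf1\}$ from which consensus is reached in $O(n\log n)$ steps with probability at least $1/2$.*

**Lemma 5.3 (Energy).** *There is a smooth function $\mathcal E$ on the cube with $\mathcal L\mathcal E\le-c|H|^2+C/n$ outside $Q$.*

*Proof of Theorem 5.1.* Case 3 is Proposition 4.5, and the lower bound in case 2 is in Theorem 4.3. From a balanced configuration, consensus requires all agents of one initial color to be chosen. The coupon collector bound then gives the lower bound in case 1.

For the upper bounds, let $T$ be the claimed order, so $T=o(n^2)$. Fix a small $\eta$. By Theorems 4.2 and 4.3, from any state the process visits $Q\cup\{|H|\ge\eta\}$ within $CT$ steps with probability at least $1/2$.

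Run $J$ rounds of $CT+n$ steps, making $L$ steps in all. Call a round *successful* if such a visit occurs in its first $CT$ steps. Let $\tau$ be the hitting time of $Q$, and put

$$\Sigma=\frac1n\sum_{k<\min(\tau,L)}|H(X(k))|^2 .$$

Lemma 5.3 gives $\mathbb E\Sigma\le C(1+L/n^2)\le2C$ for fixed $J$ and large $n$, with $C$ independent of $J$.

Steps have size $O(1/n)$, so a visit to $\{|H|\ge\eta\}$ is followed by $cn$ steps with $|H|\ge\eta/2$. Hence $\Sigma\ge cJ$ whenever $\tau>L$ and at least $J/4$ rounds are successful. For a large constant $J$ this event has probability at most $1/4$. So does the event that fewer than $J/4$ rounds are successful. Thus $\Pr[\tau\le L]\ge1/2$.

By Lemma 5.2, from every state consensus is reached in $O(T)$ steps with probability at least $1/4$. Therefore $\mathrm{ME}=O(T)$. □

**Corollary 5.4.** *For a fixed rule and fixed $K$, the fast models and the slow models form open sets. Every continuous path from a fast model to a slow one contains a model of type $m$ for some $m$.*

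*Proof.* The slow set is open by Proposition 4.5. Suppose that models converge to $W$ and each has a non-consensus fixed point with $\lambda\le0$. By Section 3.2, a limit of these points is a non-consensus fixed point of $W$, and it has $\lambda\le0$. So the fast set is open. The last claim follows from connectedness. □

## 6 Warm-up Application: Two communities

Take 3-majority on the model of [11], with weight $p$ inside the communities and $q=1-p$ between them. Let $\delta=p-q\in(0,1)$.

**Theorem 6.1.** *The consensus time is $\Theta(n\log n)$ for $\delta<3/4$, $\Theta(n^{3/2})$ for $\delta=3/4$, and $\exp(\Theta(n))$ for $\delta>3/4$.*

The location of the threshold is known [11, 12]. The new cases are the non-hyperbolic values $\delta=2/3$ and $\delta=3/4$.

*Proof.* Write $x_{1,2}=s\pm d$ and $(Px)_{1,2}=a\pm e$. Then $H_{1,2}=H_s\pm H_d$, where

$$H_s=\tfrac12a(3-a^2-3e^2)-s,\qquad H_d=\tfrac12e(3-3a^2-e^2)-d.\tag{5}$$

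Here $a=s$ and $e=\delta d$. The fixed points with $d=0$ are $\pm\mathbf1$ and the origin, where $\lambda=1/2$.

For $d\neq0$, the equation $H_d=0$ defines the curve $e^2=3-2/\delta-3s^2$. Along it,
$$H_s=4s^3-(4-3/\delta)s.$$
For $\delta>2/3$ the curve contains fixed points with $s=0$, at which $\lambda=f'(e)-1=3/\delta-4$. For $\delta\le3/4$ it contains no others.

At $\delta=3/4$ these points have $d=\pm d_*$, where $d_*=4/(3\sqrt3)$, and $H=4s^3(1,1)$ along the curve. So they have order 3 and are not attracting. Apply Theorem 5.1. □

## 7 Mixing Many Communities

### 7.1 Questions and results

Let $W_\varepsilon$ be obtained from $W$ by multiplying every off-diagonal entry by $\varepsilon$ and adjusting the diagonal to preserve row sums. Thus $P_\varepsilon=(1-\varepsilon)I+\varepsilon P$, and larger $\varepsilon$ means more mixing. For two symmetric communities this is the family of [11], which passes from slow to fast exactly once. In general there is no such restriction.

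**Theorem 7.1 (Universality).** *Let $T_1,\dots,T_N$ be any sequence from $\{\text{fast},\ \text{slow},\ \text{type }2,\ \text{type }3,\dots\}$. For 3-majority, there are a block model $W$ and numbers $0<\varepsilon_1<\dots<\varepsilon_N=1$ such that $W_{\varepsilon_i}$ is $T_i$ for every $i$.*

**Theorem 7.2 (Three communities).** *For 3-majority, there are a block model $W$ with $K=3$ and a number $0<\varepsilon<1$ such that $\mathrm{ME}(W_\varepsilon)=\Theta(n\log n)$ but $\mathrm{ME}(W)=\exp(\Theta(n))$.*

By Corollary 5.4, the second statement holds on an open set of models.

### 7.2 Model: two hosts and their satellites

We start from the critical model of Section 6 and call its two communities *hosts*. We attach $J$ *satellite* communities with average opinions $z_j$. Satellite $j$ listens to itself and to a slightly tilted average of the hosts, $\bar x_j=s+\beta_jd$. Define $P$ by

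$$(Px)_{1,2}=s\pm\delta d+\sum_jc_j(1\pm\beta_j)(z_j-\bar x_j),\qquad (Px)_{\text{satellite }j}=z_j+\omega(\bar x_j-z_j).$$

Given real numbers $\mu,\tau,\sigma_j$, weights $w_j>0$ and a small $t>0$, put $\varepsilon=1+\frac34\tau t^6$ and

$$1-\delta=\varepsilon\Big(\frac14-\frac{3\mu t^6}{16}\Big),\quad \omega=\varepsilon\Big(\frac13+\frac{2t^2}9\Big),\quad c_j=\frac23\varepsilon w_jt^8,\quad\beta_j=-\frac{\sigma_jt^3}{d_*}.\tag{6}$$

For small $t$, the matrix $P$ is stochastic and irreducible, with positive diagonal. It is reversible with $\pi=1$ on the hosts and $\pi=2c_j/\omega$ on satellite $j$. So $W=\operatorname{diag}(\pi)P$ is a block model. Since $P-I$ is proportional to $\varepsilon$, increasing $\tau$ is exactly the mixing operation of Section 7.1.

Each satellite is almost able to sustain an opinion by itself, so it responds strongly to a small input. After rescaling, its response is the function $Z$ defined by $Z(\sigma)+Z(\sigma)^3=\sigma$. The next lemma reduces the whole model to the scalar function

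$$G(\sigma)=4\sigma^3+\tau\sigma+\phi(\sigma),\qquad\phi(\sigma)=-\mu\sigma+\sum_jw_jZ(\sigma-\sigma_j).\tag{7}$$

**Lemma 7.3 (Reduction).** *Fix the $\sigma_j$, an integer $M\ge1$, and a compact set of parameters $(\mu,w,\tau)$ with all $w_j>0$. For every large $R$ and all sufficiently small $t$, there are an analytic function $G_t$ and a curve $\gamma$ on $[-R,R]$ with the following properties.*

1. *$G_t$ and its derivatives depend continuously on the parameters. As $t\to0$, $G_t\to G$ in $C^M[-R,R]$, uniformly in the parameters.*
2. *The sinks and marginal points are exactly the points $\pm\gamma(\sigma)$ with $G_t(\sigma)=0$ and $G_t'(\sigma)\le0$.*
3. *Such a point is a sink if $G_t'(\sigma)<0$. A zero of multiplicity $m\ge2$ gives a marginal point of order $m$, which is attracting exactly when $G_t$ changes sign from $+$ to $-$.*

The satellites can produce essentially any $\phi$, even though their weights must be positive. Let
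$$\|\phi\|=\max_{l\le M}\sup_\sigma\frac{|\phi^{(l)}(\sigma)|}{1+|\sigma|^3}.$$

**Lemma 7.4 (Approximation).** *Every $\psi\in C_c^\infty(\mathbb R)$ is a $\|\cdot\|$-limit of functions $\phi$ of the form (7).*

Both lemmas are proved in Appendix C.

### 7.3 Proofs of Theorems 7.1 and 7.2

*Proof of Theorem 7.1.* We first draw a target function. Choose a smooth $\Lambda$ on $(-\infty,-1]$, equal to $-4\sigma^2$ far to the left and with $\Lambda(-1)>N$. Let it climb through the levels $1,\dots,N$ in turn, so that the zeros of $\Lambda-i$ are as follows.

| $T_i$ | zeros of $\Lambda-i$ |
|---|---|
| fast | one simple zero |
| slow | three simple zeros |
| type $m$, $m$ odd | one zero $\sigma_i^*$, of multiplicity $m$ |
| type $m$, $m$ even | a zero $\sigma_i^*$ of multiplicity $m$, then one simple zero |

Only the slow case has a sign change from $+$ to $-$.

Put $G^*=-\sigma\Lambda$ on $(-\infty,-1]$. Extend it smoothly so that $G^*+i\sigma>0$ for $\sigma\ge-1$ and $1\le i\le N$, and so that $G^*=4\sigma^3$ far to the right. Then $\psi=G^*-4\sigma^3$ lies in $C_c^\infty$, and $G^*+i\sigma$ has the zero pattern in the table.

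Let $M$ be the largest multiplicity used. Outside small intervals around its zeros, $|G^*+i\sigma|\ge c(1+|\sigma|^3)$. On the interval around a zero of multiplicity $m$, its $m$th derivative does not vanish. By Taylor's theorem there is therefore $\eta>0$ with the following property, for all large $R$:

$(*)$ Suppose a function on $[-R,R]$ is within $\eta$ of $G^*+i\sigma$ in the norm $\|\cdot\|$ restricted to that interval. If $T_i$ is type $m$, suppose also that its derivatives of orders $0,\dots,m-1$ vanish at $\sigma_i^*$. Then it has the same pattern of zeros and signs as $G^*+i\sigma$.

It remains to satisfy the vanishing conditions exactly. Say there are $\nu$ of them, and let $\mathcal J\phi\in\mathbb R^\nu$ list the corresponding derivatives of $\phi$. The points $\sigma_i^*$ are distinct, so $\mathcal J$ maps $C_c^\infty$ onto $\mathbb R^\nu$.

By Lemma 7.4, we can thus choose $\phi_0,\dots,\phi_\nu$ of the form (7), within $\eta/2$ of $\psi$, such that the vectors $\mathcal J(\phi_l-\psi)$ span a simplex with $0$ in its interior. After adding tiny weights, we may assume that they use the same shifts $\sigma_j$, all with positive weights. Their convex combinations form a compact set of parameters.

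For each convex combination $\phi$ and each $i$, let $G_{t,i}$ be given by Lemma 7.3 with $\tau=i$. Map $\phi$ to the list of the required derivatives of the $G_{t,i}$ at the $\sigma_i^*$. This map is continuous, and it converges uniformly to $\mathcal J(\phi-\psi)$ as $t\to0$. By Brouwer's theorem it has a zero for small $t$. (If $\nu=0$, take $\phi_0$.)

For this $\phi$ and small $t$, property $(*)$ applies to every $G_{t,i}$. By Lemma 7.3, the model with $\varepsilon=1+\frac34it^6$ is $T_i$. Take $W$ to be the last of these models and rescale the values of $\varepsilon$. □

*Proof of Theorem 7.2.* Use one satellite, with $\mu=0$, $\sigma_1=-B^3$, $w_1=240B^8$ and $\tau=-4AB^6$. In the increasing variable $z=Z(\sigma+B^3)/B$, the function $G/(4B^9)$ is a monic polynomial of degree nine. As $B\to\infty$, its coefficients converge to those of

$$Q_A(z)=y^3-Ay+60z,\qquad y=z^3-1 .$$

For $A=34$ we have $Q_{34}(-1)=0$ and $Q_{34}'(-1)=-6<0$.

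For $A=36$ we claim that there is exactly one real zero, and that it is simple.

First let $z\ge0$. If $y\le0$, then $Q_{36}>0$ is clear. On the ranges $y\in[0,1]$, $[1,2]$ and $[2,\infty)$, the quantity $36y-y^3$ is at most $36$, $72$ and $84$, while $60z$ is at least $60$, $75$ and $86$. So $Q_{36}>0$.

Now let $z<0$. Then $|y|=1+|z|^3$ and $Q_{36}=36|y|-|y|^3-60|z|$.

- For $|y|\le3/2$, the inequality $36|z|^3-60|z|\ge-30$ gives $Q_{36}\ge6-27/8>0$.
- For $3/2\le|y|\le3$, the inequality $3|z|\le|y|+1$ gives $Q_{36}\ge16|y|-|y|^3-20$. This is concave in $|y|$ and positive at both endpoints.
- For $|y|\ge3$, the derivative with respect to $|z|$ is $3z^2(36-3y^2)-60$. It is negative, because $z^2<2$ whenever $y^2\le12$.

This proves the claim, and the zero has positive derivative in $z$.

Both conclusions persist for large $B$, and then for $G_t$ with small $t$. By Lemma 7.3, the model with $A=36$ is fast and the model with $A=34$ is slow. The latter has the larger $\varepsilon$. □

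**Remark 7.5.** Our results have the following limits.

1. The classification assumes an analytic rule and a fixed number of communities, whereas [11] allows $\mathcal C^2$ rules.
2. The constructed networks have very uneven weights, and the $\varepsilon_i$ are close together.
3. We prove universality only for 3-majority.

## A Proofs for Section 4

*Proof of Lemma 4.1.* Let $\varphi>0$ span the kernel of $DH(x^*)$, with $\ell\cdot\varphi=1$. The Jacobian is invertible on $\ell^\perp$. By the implicit function theorem, the equations
$$H(x)=(\ell\cdot H(x))\varphi,\qquad \ell\cdot(x-x^*)=\sigma$$
have a unique local solution $\gamma(\sigma)$. It is analytic, and $\gamma'(0)=\varphi$. Write $H(\gamma(\sigma))=g(\sigma)\varphi$. Then $g(0)=g'(0)=0$, and the fixed points near $x^*$ correspond to the zeros of $g$.

If $x^*$ is not isolated, then $g\equiv0$. In that case $DH(\gamma)\gamma'=0$ with $\gamma'>0$, so all nearby points of $\gamma$ are marginal and not isolated. The set of non-isolated marginal points is compact. If it were nonempty, we could apply this argument at a point of it maximizing $\sum_ix_i$ and obtain a larger one. So every marginal point is isolated, $g\not\equiv0$, and $\gamma$ exhibits a finite order $m$.

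We use the Poincaré–Dulac theorem [1]. Suppose a smooth vector field vanishes at $0$ and has linear part $\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ with real $\lambda_i$. Then, for any $M$, a polynomial change of coordinates tangent to the identity removes from component $i$ all monomials $y^{\mathbf a}$ with $2\le|\mathbf a|<M$, except those with $\sum_ja_j\lambda_j=\lambda_i$.

Here $\lambda_1=0$, with linear coordinate $\ell\cdot(x-x^*)$, and the other eigenvalues are negative. So the monomials left in $\dot u$ are powers of $u$, and each monomial left in $\dot v$ contains a coordinate of $v$. That is,

$$\dot u=g_0(u)+O(|(u,v)|^M),\qquad\dot v=\operatorname{diag}(\lambda_2,\dots,\lambda_K)v+O\big(|v|\,|(u,v)|+|u|^M\big),$$

for a polynomial $g_0$. Take $M\ge m+2$.

Along any curve as in Definition 3.2, we have $u=(\ell\cdot\gamma'(0))\sigma+O(\sigma^2)$ and $\nabla u\cdot H=(\ell\cdot b)\sigma^m+O(\sigma^{m+1})$. Hence $g_0(u)=c_0u^m+O(u^{m+1})$, with $c_0=\ell\cdot b/(\ell\cdot\gamma'(0))^m$. Taking $M$ large enough for two given curves shows that they have the same order and sign. Finally, (2) follows from the display and Young's inequality. □

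*Proof of Lemma 4.4.* Let $F(\sigma)=c_0\sigma^{m+1}/(\alpha(m+1))$. Let $\sigma_0=0$ for odd $m$ and $\sigma_0=-\infty$ for even $m$. Then

$$h'(\sigma)=-\frac1\alpha\int_{\sigma_0}^\sigma\exp\big(F(y)-F(\sigma)\big)\,dy$$

solves the equation.

For $\sigma>0$, convexity bounds the integral over $[0,\sigma]$ by $\sigma/F(\sigma)$. For odd $m$, the function $h'$ is odd. For even $m$ and $\sigma>0$, the integral over $(-\infty,0]$ is $C\exp(-F(\sigma))$. For even $m$ and $\sigma<0$, concavity bounds the whole integral by $1/F'(\sigma)$.

So $|h'|\le C/(1+|\sigma|^m)$. This is integrable, so $h$ is bounded, and we add a constant to make it nonnegative. The equation and its derivative give the bounds on $h''$ and $h'''$. □

*Proof of Proposition 4.5.* Near an attracting point there is a smooth $V\asymp|x-x^*|^2$ with $\dot V<0$ away from $x^*$. For a sink, take the squared norm in eigencoordinates. For a marginal point, take $V_2$ and use (4).

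For small $r$, we have $\dot V\le-c$ on the shell $\{r\le V\le2r\}$. This persists for all nearby block models. Increments of $V$ are $O(1/n)$, so for a small constant $\beta>0$ the function $\exp(\beta nV)$ has nonpositive drift on the shell.

Start in $\{V<r\}$, and let $\tau$ be the first time that $V>2r$. Then

$$\mathbb E\exp\big(\beta nV(X(k\wedge\tau))\big)\le C(k+1)\exp(\beta nr).$$

So $\Pr[\tau\le k]\le C(k+1)\exp(-\beta nr)$, which gives the lower bound.

For the upper bound, start from any non-consensus state and turn the blue agents red one at a time. Fill a community containing a red agent first. Then repeatedly fill a community adjacent to a full one.

Let $\kappa$ be the order of vanishing of $1+f$ at $-1$, which is finite by analyticity. When the current community has $j$ red agents, the next step has probability at least
$$c\,\frac{n/K-j}{n}\Big(\frac{j+1}n\Big)^\kappa .$$
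By Stirling's formula, the product of these probabilities is at least $\exp(-Cn)$. The path has at most $n$ steps, so $\mathrm{ME}\le n\exp(Cn)$. □

## B Proofs for Section 5

*Proof of Lemma 5.2.* Let $U=\pi\cdot(\mathbf1-x)$ and fix $f'(1)<\vartheta<1$. For small $\rho$, we have $1-f((Px)_i)\le\vartheta(1-(Px)_i)$ on $\{U<4\rho\}$. Since $\pi P=\pi$, this gives $\mathcal LU\le-(1-\vartheta)U$ there.

Start with $U<\rho$. The process reaches $U\ge4\rho$ with probability at most $1/4$. A nonzero value of $U$ is at least $c/n$. So the probability that the process has neither done this nor reached $\mathbf 1$ by time $k$ is at most $Cn(1-(1-\vartheta)/n)^k$. Let $Q$ be the union of $\{U<\rho\}$ and its negative. □

*Proof of Lemma 5.3.* Let $\mathcal E_0(x)=\sum_i\pi_i\int_0^{x_i}f^{-1}-\frac12x^\top Wx$. Since $f$ is increasing and Lipschitz,

$$\dot{\mathcal E}_0=-\sum_i\pi_i\big((Px)_i-f^{-1}(x_i)\big)\big(f((Px)_i)-x_i\big)\le-c|H|^2.$$

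The function $f^{-1}$ may fail to be smooth at $\pm1$. Replace it by a uniformly close smooth function that differs from it only very near $\pm1$, and call the resulting energy $\mathcal E$.

This changes $\dot{\mathcal E}_0$ by an arbitrarily small amount, and only near the boundary of the cube. There $|H|$ is bounded below outside $Q$. So $\dot{\mathcal E}\le-\frac c2|H|^2$ outside $Q$, and the lemma follows. □

## C Proofs for Section 7

*Proof of Lemma 7.3.* All estimates below are uniform in the parameters.

**The equations.** Since $f^{-1}(z)=\frac23z+\frac13f^{-1}(z)^3$, satellite $j$ has zero drift exactly when

$$\big(\omega-\tfrac13\big)z_j+\tfrac13f^{-1}(z_j)^3=\omega\bar x_j.\tag{8}$$

As $\omega>1/3$ and $|f^{-1}(z)|\ge\frac23|z|$, this implies $|z_j|^3\le C(|s|+t^3)$.

The host drifts are given by (5), now with $a=s+\sum_jc_j(z_j-\bar x_j)$ and $e=\delta d+O(t^{11})$. Suppose that $d$ is near $d_*$ and $H_d=0$. Then $e^2=3-2/\delta-3a^2+O(t^{11})$. By (6), $4-3/\delta=(\mu-\tau)t^6+O(t^{12})$. Substituting into (5) gives

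$$H_s=4a^3+(\tau-\mu)t^6a+(a-s)+O(t^{11}).\tag{9}$$

**The curve.** Put $s=t^3\sigma$ and $z_j=\frac32t\zeta_j$, and divide (8) by $t^3/3$. Together with $H_d=0$, this is a system for $(d,\zeta)$. It is analytic in all variables and parameters, including at $t=0$, where it reads

$$f(3d/4)=d,\qquad\zeta_j+\zeta_j^3=\sigma-\sigma_jd/d_* .$$

One solution is $d=d_*$, $\zeta_j=Z(\sigma-\sigma_j)$. The Jacobian in $(d,\zeta)$ there is triangular, with diagonal entries $-1/4$ and $1+3\zeta_j^2$. The implicit function theorem continues this solution analytically, and locally uniquely, to small $t$ and $|\sigma|\le R$. Call the resulting state $\gamma(\sigma)$.

Along this curve, $a-s=t^9\sum_jw_jZ(\sigma-\sigma_j)+O(t^{10})$. So (9) gives $H_s=t^9G(\sigma)+O(t^{10})$. Hence $G_t=t^{-9}H_s$ is jointly analytic at $t=0$, where it equals $G$. This proves part 1.

**Stability.** By construction,

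$$H(\gamma(\sigma))=t^9G_t(\sigma)\,(1,1,0,\dots,0).\tag{10}$$

The formula for $e^2$ gives $d=d_*+O(t^6)$. By analyticity, $\partial_\sigma d=O(t^6)$ as well. So the host coordinates of $\gamma'$ are $t^3+O(t^6)$, and the satellite coordinates are $\frac32t\,(Z'(\sigma-\sigma_j)+O(t))$. Thus $\gamma'>0$.

At a zero of $G_t$, differentiate (10) and pair it with $\ell$:
$$\lambda\,\ell\cdot\gamma'=t^9G_t'(\sigma)\,(\ell_1+\ell_2).$$
So $\lambda$ has the sign of $G_t'(\sigma)$. Part 3 follows from (10) and Definition 3.2. The symmetry $H(-x)=-H(x)$ covers the points $-\gamma(\sigma)$.

**No other points.** Take any sequence of sinks or marginal points with $t\to0$, and pass to a subsequence along which the points and parameters converge. The host coordinates converge to a fixed point of the critical model of Section 6.

This limit is not the origin. Indeed, $\lambda$ is at least the top eigenvalue of the host block of the Jacobian, which would tend to $1/2$.

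Nor is it $\pm(1,1)$. In that case (8) would force the whole state to converge to $\pm\mathbf1$, near which there are no other fixed points.

So, up to sign, $s\to0$ and $d\to d_*$, and (9) applies with $H_s=0$. Write $a=t^3\hat a$. Since $|a-s|\le Ct^8$, we have $|s|\le t^3(|\hat a|+1)$. The bound after (8) then gives $|a-s|\le Ct^9(|\hat a|+1)^{1/3}$. Now (9) yields $|\hat a|^3\le C(|\hat a|+1)$.

Thus $\sigma$ and the $\zeta_j$ are bounded by a constant that depends only on the shifts and the parameter set. Take $R$ larger than this constant. Along a further subsequence, $(\sigma,d,\zeta)$ converges to a solution of the $t=0$ system with $d=d_*$. By local uniqueness, the points eventually lie on $\gamma$. This proves part 2. □

*Proof of Lemma 7.4.* Let $\mathcal C$ be the closure of the convex cone of functions $\phi$ in (7). The function $Z$ is odd, and $Z'=1/(1+3Z^2)$. So every derivative of $Z$ of positive order is bounded and tends to $0$ at infinity. The map $y\mapsto Z(\cdot-y)$ is continuous in our norm and grows at most linearly in it.

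We first remove the positivity constraint. Put

$$A_R(\sigma)=\int_{-R}^RZ(\sigma-y)\,dy-2Z(R)\sigma .$$

Then $A_R(0)=A_R'(0)=0$ and $A_R''(\sigma)=Z'(\sigma+R)-Z'(\sigma-R)$. So $A_R$ and each of its derivatives are $O(1+\sigma^2)$ uniformly in $R$, and they tend to $0$ locally uniformly. Hence $\|A_R\|\to0$.

Let $\rho$ be continuous with compact support, and let $C_0=\max|\rho|$. For large $R$,

$$Z*\rho+C_0A_R=Z*\big(\rho+C_0\mathbf 1_{[-R,R]}\big)-2C_0Z(R)\sigma .$$

The density on the right is nonnegative, so Riemann sums show that the right side lies in $\mathcal C$. Letting $R\to\infty$ gives $Z*\rho\in\mathcal C$. By truncation, the same holds for every real Schwartz function $\rho$.

Next we invert the convolution. Substitute $\sigma=\zeta+\zeta^3$. Away from $\xi=0$, the Fourier transform of the tempered distribution $Z'$ is the improper integral

$$\widehat{Z'}(\xi)=\int_{\mathbb R}\exp\big(-i\xi(\zeta+\zeta^3)\big)\,d\zeta=\frac{2\pi}{(3|\xi|)^{1/3}}\operatorname{Ai}\big(3^{-1/3}|\xi|^{2/3}\big),$$

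which converges locally uniformly. The Airy function is positive on $[0,\infty)$, so this transform is smooth and nonzero for $\xi\ne0$.

If $\psi$ is real and $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, then $\hat\rho=i\xi\hat\psi/\widehat{Z'}$ defines a real Schwartz function with $Z*\rho=\psi$. So $\psi\in\mathcal C$.

Finally, let $\psi\in C_c^\infty$ be arbitrary. Multiply $\hat\psi$ by even smooth cutoffs that are compactly supported in $\mathbb R\setminus\{0\}$ and increase to 1 there. The inverse transforms lie in $\mathcal C$. By dominated convergence, they and their first $M$ derivatives converge uniformly to those of $\psi$. Hence $\psi\in\mathcal C$. □
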